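\documentclass{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\let\eps=\varepsilon
\let\ls=\leqslant
\let\gs=\geqslant
\def\pr{{\bf P}}
\def\E{{\bf E}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}

\title{Pathwise and Volterra equations with fractional noise: equivalence, singularity and the optimal rate of distinguishing them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A stochastic differential equation with fractional noise can be written pathwise or as an It\^o--Volterra equation, and quadratic variations do not distinguish the two forms. We prove that their laws are equivalent for $H>1/2$. For every $H<1/2$ they are singular, unless the diffusion coefficient is constant along the path. The same singularity holds against Volterra processes with arbitrary adapted coefficients. For $H<1/2$ the signed cubic variation identifies the state variable in which the equation has Volterra form. From $n$ observations, a departure from the pathwise model can be detected at the rate $n^{H-1/2}$ and at no faster rate. The test attaining this rate uses neither $H$ nor the diffusion coefficient.
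\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, and let $X$ solve
\begin{equation}\label{path}
X_t=x_0+\int_0^t f(X_s)\,ds+\int_0^t g(X_s)\,dB_s,\qquad t\in[0,T].
\end{equation}
We assume that $f\in C_b^\infty(\R)$ and that $g$ belongs to the class $\mathcal C$ of functions in $C_b^\infty(\R)$ with positive infimum. For $H>1/2$ the last integral is the pathwise integral of Young \cite{young}. With $F(x)=\int_{x_0}^x dy/g(y)$, the equation then reads
\[
F(X_t)=\int_0^t (f/g)(X_s)\,ds+B_t .
\]
As usual \cite{doss}, this identity defines the pathwise solution for $H\ls1/2$.

There is a second standard way to introduce the coefficient $g$. Write $x_{s,t}=x_t-x_s$. By \cite{mvn}, for a two-sided Wiener process $W$ with $W_0=0$,
\[
B_{s,t}=\int k_{s,t}(r)\,dW_r,\qquad k_{s,t}(r)=K(t-r)-K(s-r),
\]
where $K(t)=\kappa_Ht^{H-1/2}{\bf 1}_{\{t>0\}}$ and $\kappa_H$ makes $\E B_1^2=1$. Placing $g$ under the It\^o integral gives
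\begin{equation}\label{volt}
X_t=x_0+\int_0^t f(X_s)\,ds+\int_{-\infty}^t k_{0,t}(r)\,g(X_{r\vee0})\,dW_r .
\end{equation}
The integral over $r\ls0$ equals $g(x_0)B^-_t$, where $B_t^-=\int_{-\infty}^0k_{0,t}\,dW$ is known at time $0$. So \eqref{volt} is a stochastic Volterra equation with Lipschitz coefficients, and it has a unique strong solution (see \cite{bm,cd,alp}). For constant $g$ the two equations coincide. For $H<1/2$ both types are used to model volatility: the model of \cite{gjr} is of the first type and the rough Heston model \cite{er} is of the second.

Both equations belong to one family. Let $\varphi$ be a function with $\varphi'\in\mathcal C$. Denote by $\pr^\varphi$ the law on $C[0,T]$ of the process $X$ for which $Z=\varphi(X)$ solves \eqref{volt} with initial value $\varphi(x_0)$ and coefficients
\begin{equation}\label{coef}
b=(\varphi'f)\circ\varphi^{-1},\qquad \sigma=(\varphi'g)\circ\varphi^{-1}.
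\end{equation}
The choice $\varphi=F$ gives \eqref{path}, and $\varphi(x)=x$ gives \eqref{volt}.

Kubilius and Mishura \cite{km} studied how fast the quadratic variations of the solution of \eqref{path} recover $H$ and $\int g^2(X_s)\,ds$. Later work includes \cite{ks,ln}; see also the survey \cite{abp}. The limit of the normalized quadratic variation does not involve $\varphi$. Our goal is to decide whether a single path contains any further information, namely which equation produced it, and how many observations are needed to extract it. The answers are as follows.
\begin{itemize}
\item If $H>1/2$, all the laws $\pr^\varphi$ are equivalent (Theorem \ref{equiv}). Hence no consistent test between \eqref{path} and \eqref{volt} exists, and every almost sure property of one solution holds for the other.
\item If $H<1/2$, the normalized sum of cubes of the increments converges to
\[
c_H\int_0^t g^3\Big(g'+g\,\frac{\varphi''}{\varphi'}\Big)(X_s)\,ds
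\]
with an explicit $c_H>0$ (Theorem \ref{cubic}). So the path determines $\varphi$ on its range, up to an affine map.
\item If $H<1/2$ and $\varphi$ is not affine along the path, $\pr^\varphi$ is singular with respect to the law of every Volterra process with kernel $K$, whatever its adapted coefficients (Theorem \ref{rigid}). In this sense rough Volterra processes have no change of variables formula, even up to a change of measure.
\item The optimal rate for testing the pathwise model from $n$ observations is $n^{H-1/2}$, for every $H\in(0,1/2)$ (Theorem \ref{rate}).
\end{itemize}
At $H=1/2$ the laws $\pr^\varphi$ differ only by an It\^o drift, and their equivalence is classical.

We know of no earlier comparison of the laws of \eqref{path} and \eqref{volt}. The closest results, and the ideas that we borrow, are these. Inverting the kernel to obtain a semimartingale is the method of \cite{nvv}; see \cite{hns,alp} for its use with general integrands, and \cite{hs} for absolute continuity under additive noise. Odd power variations of fBm with symmetric weights are studied in \cite{nz}, and Lemma \ref{odd} is an estimate of that kind. Lemma \ref{sew} follows the discrete rough path method of \cite{gub,lt}. Local expansions of Volterra equations appear in \cite{bfgms}. A time asymmetry of the rough Heston model, at the level of covariances of returns and volatility, was computed in \cite{zumbach}. Our lower bound uses Gaussian integration by parts in the manner of \cite{ramer,gobet}.

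Section 2 collects facts on fractional derivatives and on odd variations of fBm. Section 3 treats $H>1/2$. Section 4 finds the limit of the cubic variation, and Section 5 proves singularity with respect to arbitrary Volterra processes. Section 6 establishes the optimal rate.

\section{Preliminaries}

We work with the augmented filtration generated by the increments of $W$. The Riemann--Liouville integral and derivative from $0$ are denoted by $I^a$ and $D^a$ (see \cite{skm}). With $\lambda=\kappa_H\Gamma(H+1/2)$ we have $\int_0^tK(t-r)u_r\,dr=\lambda I^{H+1/2}u(t)$.

\subsection{Fractional derivative of a pathwise integral}

In this subsection $H>1/2$, $\alpha=H-1/2$ and $\mathcal L=\lambda^{-1}D^\alpha$. Let $|x|_{\gamma,t}$ be the $\gamma$-H\"older seminorm of $x$ on $[0,t]$. For $\alpha<\gamma<1$, the operator $\mathcal L$ maps $\gamma$-H\"older functions vanishing at $0$ continuously into $(\gamma-\alpha)$-H\"older functions. Its inverse is $x\mapsto\int_0^\cdot K(\cdot-r)\,dx_r$.

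\begin{lem}\label{comm}
Let $(1+\alpha)/2<\gamma<1$, and let $u,x$ be $\gamma$-H\"older with $x_0=0$. Put
\[
[u,x]_t=\frac{\alpha}{\lambda\Gamma(1-\alpha)}\int_0^t\frac{u_t-u_r}{(t-r)^{1+\alpha}}\,dx_r .
\]
Then $|[u,x]_t|\ls C|u|_{\gamma,t}|x|_{\gamma,t}$ and
\[
\mathcal L\Big(\int_0^\cdot u\,dx\Big)(t)=\int_0^t u\,d(\mathcal Lx)+\int_0^t[u,x]_s\,ds .
\]
\end{lem}

\begin{proof}
Let $\delta=2^{-j}t$, $j\gs1$. On $[t-2\delta,t-\delta]$ the integrand is bounded by $C|u|_{\gamma,t}\delta^{\gamma-1-\alpha}$, and its H\"older seminorm by $C|u|_{\gamma,t}\delta^{-1-\alpha}$. By the Love--Young inequality this interval contributes at most $C|u|_{\gamma,t}|x|_{\gamma,t}\delta^{2\gamma-1-\alpha}$. These bounds are summable in $j$.

For smooth $u$ and $x$, Marchaud's formula
\[
\Gamma(1-\alpha)D^\alpha y(t)=t^{-\alpha}y_t+\alpha\int_0^t(y_t-y_r)(t-r)^{-1-\alpha}dr
\]
gives $\mathcal L(u\dot x)=u\,\mathcal L\dot x+[u,x]$. Integration yields the identity. All its terms are continuous in the $\gamma'$-H\"older norms of $u$ and $x$ when $2\gamma'>1+\alpha$. The general case follows by smooth approximation with $\gamma'<\gamma$.
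\end{proof}

\subsection{Asymptotic properties of the odd variations of fractional Brownian motion}

In the rest of Section 2, $H<1/2$. Put $\eps=T/n$, $t_k=k\eps$, and
\[
\Delta_kx=x_{t_{k+1}}-x_{t_k},\qquad \bar x_k=\tfrac12(x_{t_k}+x_{t_{k+1}}).
\]
For a random variable, $O(a)$ means that its $L^p$-norm is at most $C_pa$ for every $p<\infty$.

\begin{lem}\label{odd}
Let $\Psi(y,\eta)$ be smooth and odd in $\eta$. Suppose that its derivatives of orders $0,\dots,4$ are bounded by a fixed polynomial. Then, with $C$ depending only on this polynomial, $H$ and $T$,
\[
\max_{j\ls n}\Big\|\sum_{k<j}\Psi(\bar B_k,\eps^{-H}\Delta_kB)\Big\|_2\ls C\sqrt n .
\]
\end{lem}

\begin{proof}
Put $\eta_k=\eps^{-H}\Delta_kB$, $r_{kl}=\E\eta_k\eta_l$ and $e_{kl}=\E\eta_k\bar B_l$. The covariance function of fBm gives $\sum_l|r_{kl}|\ls C$ and
\[
|e_{kl}|\ls C\eps^H\big[(1+k)^{2H-1}+(1+|k-l|)^{2H-1}\big].
\]
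Since $\E\Delta_kB\,\bar B_k=\frac12(t_{k+1}^{2H}-t_k^{2H})$, we also have the better bound $|e_{kk}|\ls C\eps^H(1+k)^{2H-1}$.

Fix $k\ne l$. Let $N,N'$ be independent standard normal variables, independent of $B$, and put
\[
m(s,t)=\E\,\Psi\big(\bar B_k,s\eta_k+\sqrt{1-s^2}N\big)\,\Psi\big(\bar B_l,t\eta_l+\sqrt{1-t^2}N'\big).
\]
By oddness, $m$ vanishes if $s=0$ or $t=0$. The only covariances that depend on $(s,t)$ are $se_{kk}$, $se_{kl}$, $te_{ll}$, $te_{lk}$ and $st\,r_{kl}$. Two applications of the Gaussian interpolation formula give
\[
|m(1,1)|\ls\sup|\partial_s\partial_tm|\ls C\big(|r_{kl}|+e_{kk}^2+e_{kl}^2+e_{ll}^2+e_{lk}^2\big).
\]
The sum of these bounds over $k$ and $l$ is at most $Cn(1+\eps^{2H}\sum_{i=1}^ni^{4H-2})$. This is at most $Cn$, because $4H-2<2H-1$.
\end{proof}

\begin{lem}\label{sew}
Let processes $v,v'$ satisfy $\|v_s\|_2+\|v'_s\|_2\ls1$ and
\[
\|v'_{s,t}\|_2\ls|t-s|^H,\qquad\|v_{s,t}-v'_sB_{s,t}\|_2\ls|t-s|^{2H}.
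\]
Then, for $n\gs2$ and $j\ls n$,
\[
\eps^{1-4H}\Big\|\sum_{k<j}\big(v_{t_k}+\tfrac12v'_{t_k}\Delta_kB\big)(\Delta_kB)^3\Big\|_1\ls C(\eps^{1/2-H}+\eps^H)\ln n .
\]
\end{lem}

\begin{proof}
For grid points $s<t$ put
\[
A_{s,t}=\sum_{s\ls t_k<t}(\Delta_kB)^3,\qquad A'_{s,t}=\sum_{s\ls t_k<t}(\bar B_k-B_s)(\Delta_kB)^3 .
\]
Apply Lemma \ref{odd} to $\eta^3$ and $y\eta^3$, on $[0,1]$ with $(t-s)/\eps$ cells. By self-similarity and stationarity of increments,
\[
\|A_{s,t}\|_2\ls C\eps^{3H-1/2}(t-s)^{1/2},\qquad\|A'_{s,t}\|_2\ls C\eps^{3H-1/2}(t-s)^{1/2+H}.
\]
Let $\Xi_{s,t}=v_sA_{s,t}+v'_sA'_{s,t}$. The sum to be estimated is $\sum_{k<j}\Xi_{t_k,t_{k+1}}$. For grid points $s<u<t$,
\[
\Xi_{s,u}+\Xi_{u,t}-\Xi_{s,t}=(v_{s,u}-v'_sB_{s,u})A_{u,t}+v'_{s,u}A'_{u,t},
\]
and the $L^1$-norm of this is at most $C\eps^{3H-1/2}(t-s)^{1/2+2H}$. Start from $\Xi_{0,t_j}$ and bisect repeatedly, at the grid point nearest to the middle. Step $i$ splits at most $2^i$ intervals, each of length at most $C2^{-i}$. So the norm of the sum is at most $C\eps^{3H-1/2}\sum_{2^i\ls2n}2^{i(1/2-2H)}$, which gives the claim.
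\end{proof}

\begin{lem}\label{erg}
Let $\zeta$ be a square integrable functional of a two-sided Wiener process, and let $\zeta_k$ be its value at $\eps^{-1/2}W_{t_k,\,t_k+\eps\,\cdot}$. Then
\[
\sup_{t\ls T}\Big\|\eps\sum_{t_{k+1}\ls t}q_{t_k}\zeta_k-\E\zeta\int_0^tq_s\,ds\Big\|_1\to0,
\]
uniformly over processes $q$ with $\|q_s\|_2\ls1$ and $\|q_{s,t}\|_2\ls|t-s|^H$.
\end{lem}

\begin{proof}
The sequence $(\zeta_k)$ is stationary and ergodic, and its law does not depend on $n$. Freeze $q$ on blocks of $N$ cells. The error is at most
\[
C\Big(\Big\|N^{-1}\sum_{k<N}\zeta_k-\E\zeta\Big\|_2+(N\eps)^H+N\eps\Big).
\]
Let $n\to\infty$ and then $N\to\infty$.
\end{proof}

\subsection{The second-order term of a Volterra increment}

Fix $s<t$ and put $\delta=t-s$ and $a_j=s-2^j\delta$. Divide $(-\infty,t]$ into the blocks $I_0=[a_0,t]$ and $I_j=[a_j,a_{j-1}]$, $j\gs1$. Then $\|k_{s,t}\|_{L^2(I_j)}\ls C\delta^H2^{-j(1-H)}$.

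Let $U$ be a process with adapted increments such that $U_{u,v}=O(|v-u|^H)$. Define
\[
\Lambda^j_{s,t}(U)=\int_{I_j}k_{s,t}(r)U_{a_j,r}\,dW_r-U_{a_j,s}\int_{I_j}k_{s,t}\,dW,\qquad\Lambda_{s,t}(U)=\sum_{j\gs0}\Lambda^j_{s,t}(U).
\]
The Burkholder and H\"older inequalities give
\begin{equation}\label{block}
\Lambda^j_{s,t}(U)=O\big(\delta^{2H}2^{-j(1-2H)}\big),\qquad\Lambda_{s,t}(U)=O(\delta^{2H}).
\end{equation}
If $U$ is bounded and adapted, then $\Lambda_{s,t}(U)=\int k_{s,t}U\,dW-U_sB_{s,t}$. We put
\[
\Q_{s,t}=\Lambda_{s,t}(B)-\tfrac12B_{s,t}^2,\qquad c_H=3\,\E\big[B_{0,1}^2\Q_{0,1}\big].
\]

\begin{lem}\label{const}
For every $H\in(0,1/2)$ we have $c_H>0$. With $p=2H$ and $\mathrm B$ the Beta function,
\begin{equation}\label{cH}
c_H=6\kappa_H^2\sin^2\frac{\pi p}2\;\mathrm B(p,p+1)\,\frac{\rho(p)-1}{\cos\pi p},\qquad
\rho(p)=\frac{2^{1-p}\,\Gamma(\frac{1+3p}2)\Gamma(1-\frac p2)}{\sqrt\pi\,\Gamma(1+p)},
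\end{equation}
where the value at $p=1/2$ is understood as a limit.
\end{lem}

\begin{proof}
Write $k=k_{0,1}$, $\xi=B_{0,1}$ and $e(r)=\E B_r\xi=\frac12(|r|^p+1-|1-r|^p)$. For $L=2^J$, the sum of the blocks $j\ls J$ in $\Lambda_{0,1}(B)$ is
\[
\Lambda^{(L)}=\int_{-L}^1k(r)B_{-L,r}\,dW_r-B_{-L,0}\int_{-L}^1k\,dW .
\]
Its mean is $e(-L)+O(L^{2H-1})$, which tends to $1/2$. Its second Malliavin derivative in the direction $k$ is $2\int_{-L}^1k^2e\,dr$, and this equals $\E(\xi^2-1)\Lambda^{(L)}$. Since $\int k^2=1$ and $\E\xi^4=3$,
\[
\frac{c_H}3=\frac12+2\int k^2e\,dr-\frac32=\int k^2(r)\big(|r|^p-|1-r|^p\big)dr .
\]
On $r<0$ substitute $-r=u/(1-u)$. We obtain
\[
\frac{c_H}{3\kappa_H^2}=\mathrm B(p,p+1)-\frac1{2p}-S(-2p),
\]
where
\[
S(z)=\int_0^1\big(u^{(p-1)/2}-1\big)^2(1-u^p)(1-u)^{z-1}du .
\]
The function $S$ is analytic for $\mathrm{Re}\,z>-3$. For $\mathrm{Re}\,z>0$ it equals
\[
\mathrm B(1,z)-\mathrm B(2p,z)+\mathrm B(p,z)-\mathrm B(p+1,z)+2\mathrm B\big(\tfrac{1+3p}2,z\big)-2\mathrm B\big(\tfrac{1+p}2,z\big).
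\]
Continue this identity to $z=-2p$, $p\ne1/2$. The first term becomes $-1/(2p)$ and the second vanishes. By the reflection formula the next two sum to $\mathrm B(p,p+1)/\cos\pi p$, and the last two sum to
\[
-\frac{2\,\Gamma(\frac{1+p}2)\Gamma(\frac{1+3p}2)\sin(\pi p/2)}{\Gamma(1+2p)\cos\pi p}.
\]
Now \eqref{cH} follows from $\Gamma(p)\sin(\pi p/2)=\sqrt\pi\,2^{p-1}\Gamma(\frac{1+p}2)/\Gamma(1-\frac p2)$. It extends to $p=1/2$ because the integral defining $c_H$ is continuous in $H$.

Let $\psi_1=(\ln\Gamma)''$, a positive decreasing function. For $0<p\ls1$ we have $\frac{1+3p}2\ls1+p$, so
\[
(\ln\rho)''=\tfrac94\psi_1\big(\tfrac{1+3p}2\big)+\tfrac14\psi_1\big(1-\tfrac p2\big)-\psi_1(1+p)>0 .
\]
Moreover $\rho(1/2)=\rho(1)=1$. Hence $\rho>1$ on $(0,1/2)$, $\rho<1$ on $(1/2,1)$, and $\rho'(1/2)<0$. So the last factor of $c_H$ in \eqref{cH} is positive on $(0,1)$.
\end{proof}

\section{Equivalence of the two equations for $H>1/2$}

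\begin{thm}\label{equiv}
Let $H>1/2$. The laws of the solutions of \eqref{path} and \eqref{volt} are equivalent. More generally, all the laws $\pr^\varphi$ are equivalent.
\end{thm}

\begin{proof}
Fix $\gamma\in((1+\alpha)/2,H)$ and let $X$ solve \eqref{path}. The process $B^-$ is Gaussian, smooth on $(0,\infty)$ and self-similar with index $H$. So $\mathcal LB^-$ is smooth on $(0,\infty)$ and self-similar with index $1/2$. Its derivative $\omega_t$ is therefore a centered Gaussian variable with variance $c/t$, and
\[
\mathcal LB(t)=W_t+\int_0^t\omega_s\,ds .
\]
Apply Lemma \ref{comm} with $u=g(X)$ and $x=B$. Since $u$ is adapted, its Young and It\^o integrals against $W$ agree. Thus
\[
\mathcal L\Big(\int_0^\cdot g(X)\,dB-g(x_0)B^-\Big)(t)=\int_0^tg(X_s)\,(dW_s+\mu_s\,ds),
\]
where
\[
\mu_s=\frac{[g(X),B]_s+(g(X_s)-g(x_0))\,\omega_s}{g(X_s)} .
\]
Inverting $\mathcal L$, we see that $X$ solves \eqref{volt} with $dW$ replaced by $dW+\mu\,ds$ on $[0,T]$.

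Let $\tau=T\wedge\inf\{t:|X|_{\gamma,t}\gs M\}$ and $\mu^M=\mu{\bf 1}_{[0,\tau]}$. Then
\[
|\mu^M_t|\ls CM\big(|B|_{\gamma,T}+t^\gamma|\omega_t|\big).
\]
By Fernique's theorem and $\gamma>1/2$, we have $\sup_t\E\exp(c|\mu_t^M|^2)<\infty$ for some $c>0$. By Jensen's inequality, Novikov's condition holds on every interval of length $2c$. This suffices for Girsanov's theorem \cite[Corollary 3.5.14]{kash}. So there is a measure $\widetilde\pr\sim\pr$, equal to $\pr$ on the events prior to time $0$, under which $\widetilde W=W+\int_0^{\cdot\vee0}\mu^Mds$ is a two-sided Wiener process.

Let $\widetilde X$ solve \eqref{volt} with noise $\widetilde W$. Gronwall's lemma for $\widetilde\E\,|X_t-\widetilde X_t|^2{\bf 1}_{\{t\ls\tau\}}$ shows that $X=\widetilde X$ on $[0,\tau]$. The seminorm $|X|_{\gamma,t}$ is continuous in $t$, because $X$ is H\"older of an order greater than $\gamma$. Consequently $\{X\in A\}=\{\widetilde X\in A\}$ a.s.\ for every Borel set $A\subset\{|x|_{\gamma,T}<M\}$. The two laws thus have the same null subsets of this ball. Both are carried by $\gamma$-H\"older paths, so letting $M\to\infty$ proves the first claim.

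By the chain rule, $\varphi(X)$ solves \eqref{path} with the coefficients \eqref{coef}. The first claim for these coefficients shows that the law of $X$ is equivalent to $\pr^\varphi$.
\end{proof}

\begin{rem}\rm
The first claim holds with the same proof for systems in which $gg^\top$ is uniformly positive definite. One replaces division by $g$ with multiplication by $g^\top(gg^\top)^{-1}$.
\end{rem}

\section{The limit of the cubic variation of the solution}

From now on $H<1/2$ and $\beta=1/2-H$. Define the normalized cubic variation
\[
V_n(x)_t=\eps^{1-4H}\sum_{t_{k+1}\ls t}(\Delta_kx)^3 .
\]

\begin{thm}\label{cubic}
Let $0<H<1/2$ and $t\ls T$. Under $\pr^\varphi$,
\[
V_n(X)_t\to c_H\int_0^tg^3\Big(g'+g\,\frac{\varphi''}{\varphi'}\Big)(X_s)\,ds\qquad\text{in probability}.
\]
In particular, the limit is $0$ for \eqref{path} and $c_H\int_0^t(g^3g')(X_s)\,ds$ for \eqref{volt}.
\end{thm}

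We first remove the drift. We have $\int_0^tb(Z_s)\,ds=\int_0^tK(t-r)u_r\,dr$, where $u=\lambda^{-1}I^\beta b(Z)$ is bounded and adapted. By Girsanov's theorem, $\pr^\varphi$ is equivalent to the corresponding law with $f=0$. So we may assume $f=0$, and also $\varphi(x_0)=0$.

For use in Section 6 we introduce a parameter. Fix $h\in C_b^\infty(\R)$ with $\inf h>-1$, and let $\sigma=1+\theta h$, $0\ls\theta\ls1$. Every $\sigma\in\mathcal C$ has this form with $\theta=1$. Put $Z_t=0$ for $t\ls0$, and
\begin{equation}\label{model}
Z_t=\int k_{0,t}(r)\sigma(Z_r)\,dW_r,\qquad Y=\Phi(Z),\qquad X=G(Y)
\end{equation}
for $t\gs0$, where $\Phi(z)=\int_0^zdy/\sigma(y)$ and $G=F^{-1}$. Then $X$ has the law $\pr^\varphi$ with $\varphi=\Phi^{-1}\circ F$, and $G'(Y)=g(X)$. For $\theta=0$ we get $X=G(B)$, the solution of \eqref{path}.

All constants below are independent of $\theta$. We write $\nabla$ for the Malliavin derivative with respect to $W$, and $\|\cdot\|_{2,p}$ for the norm of the Sobolev space $\mathbb D^{2,p}$ (see \cite{nualart}).

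\begin{lem}\label{expan}
Let $\theta>0$ and $Q=(Y-B)/\theta$. For $0\ls s<t\ls T$ and $\delta=t-s$,
\begin{equation}\label{Q1}
\|Q_{s,t}\|_{2,p}\ls C_p\delta^{2H}.
\end{equation}
If $J\gs0$ is an integer with $2^J\delta\ls s$, then
\begin{equation}\label{Q2}
Q_{s,t}=h'(Z_s)\Q_{s,t}+O\big(\delta^{2H}\big[2^{-J(1-2H)}+(2^J\delta)^H\big]\big).
\end{equation}
\end{lem}

\begin{proof}
Burkholder's inequality gives $Z_{s,t}=O(\delta^H)$. By \eqref{block},
\begin{equation}\label{Z1}
Z_{s,t}=\sigma(Z_s)B_{s,t}+\theta\Lambda_{s,t}(h(Z))=\sigma(Z_s)B_{s,t}+O(\delta^{2H}).
\end{equation}
Since $\Phi'=1/\sigma$ and $\Phi''=-\theta h'/\sigma^2$, Taylor's formula gives
\begin{equation}\label{Qform}
Q_{s,t}=\frac{\Lambda_{s,t}(h(Z))}{\sigma(Z_s)}-Z_{s,t}^2\int_0^1(1-u)\frac{h'}{\sigma^2}(Z_s+uZ_{s,t})\,du .
\end{equation}
Hence $Q_{s,t}=O(\delta^{2H})$.

The derivatives $\nabla Z$ and $\nabla^2Z$ solve linear Volterra equations with bounded coefficients. Burkholder's inequality in Hilbert space and Gronwall's lemma with the kernel $K^2$, applied to the Picard iterates, give $\sup_t\|Z_t\|_{2,p}\ls C_p$. For deterministic $\phi$ and adapted $U$, the formula $\nabla\int\phi U\,dW=\phi U+\int\phi\nabla U\,dW$ gives
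\[
\Big\|\int\phi U\,dW\Big\|_{2,p}\ls C_p\|\phi\|_{L^2}\sup_{r:\,\phi(r)\ne0}\|U_r\|_{2,p}.
\]
Also $\|UU'\|_{2,p}\ls C\|U\|_{2,2p}\|U'\|_{2,2p}$. Therefore the bounds $Z_{s,t}=O(\delta^H)$, $h(Z)_{s,t}=O(\delta^H)$ and \eqref{block} hold in the Sobolev norms as well. Now \eqref{Qform} gives \eqref{Q1}.

We turn to \eqref{Q2}. By \eqref{Z1}, the subtracted term in \eqref{Qform} is $\frac12h'(Z_s)B_{s,t}^2+O(\delta^{3H})$. Put $q=(h'\sigma)(Z)$. For $j\ls J$ we have $a_j\gs0$, and \eqref{Z1} gives
\[
h(Z)_{a_j,r}=q_{a_j}B_{a_j,r}+O\big((2^j\delta)^{2H}\big),\qquad a_j\ls r\ls t,
\]
with an adapted remainder. Since $q_{a_j}=q_s+O((2^j\delta)^H)$, we get
\[
\Lambda^j_{s,t}(h(Z))=q_s\Lambda^j_{s,t}(B)+O\big((2^j\delta)^H\delta^{2H}2^{-j(1-2H)}\big).
\]
For $j>J$ we bound $\Lambda^j_{s,t}(h(Z))$ and $\Lambda^j_{s,t}(B)$ separately by \eqref{block}. Summation over $j$ proves \eqref{Q2}.
\end{proof}

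\begin{prop}\label{main}
For the process \eqref{model} there is a sequence $\nu_n\to0$, independent of $\theta$ and $t$, such that
\begin{gather}
\|V_n(G(B))_t\|_2\ls Cn^{H-1/2},\label{null}\\
\Big\|V_n(X)_t-V_n(G(B))_t-\theta c_H\int_0^tg^3(X_s)h'(Z_s)\,ds\Big\|_1\ls\theta\nu_n .\label{alt}
\end{gather}
\end{prop}

\begin{proof}
Let
\[
w(y,d)=\Big(\int_{-1/2}^{1/2}G'(y+ud)\,du\Big)^3,\qquad w_0(y)=w(y,0).
\]
The function $w$ belongs to $C_b^\infty(\R^2)$ and is even in $d$. For any path $y$ we have $(\Delta_kG(y))^3=w(\bar y_k,\Delta_ky)(\Delta_ky)^3$. Lemma \ref{odd} with $\Psi(y,\eta)=w(y,\eps^H\eta)\eta^3$ gives \eqref{null}.

Let $\theta>0$. Omitting the index $k$, write
\begin{align*}
(\Delta X)^3-(\Delta G(B))^3={}&w(\bar Y,\Delta Y)\big[(\Delta Y)^3-(\Delta B)^3\big]\\
&+\big[w(\bar Y,\Delta Y)-w(\bar B,\Delta B)\big](\Delta B)^3 .
\end{align*}
By \eqref{Q1}, the first term on the right is
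\[
3\theta g^3(X_{t_k})(\Delta B)^2\Delta Q+O(\theta\eps^{5H}).
\]
Remainders $O(\theta\eps^{5H})$ contribute $O(\theta\eps^H)$ to $V_n$. For $k\gs2^J$ we replace $\Delta Q$ by $h'(Z_{t_k})\Q_{t_k,t_{k+1}}$. By \eqref{Q2}, and by \eqref{Q1} for the first $2^J$ cells, the total error in $V_n$ is
\[
\theta\,O\big(2^{-J(1-2H)}+(2^J\eps)^H+2^J\eps\big).
\]
Apply Lemma \ref{erg} with $\zeta=3B_{0,1}^2\Q_{0,1}$. Letting $n\to\infty$ and then $J\to\infty$, we see that the first term produces the integral in \eqref{alt}, with an error $\theta\,o(1)$.

It remains to show that the second term is negligible. Evenness gives $|\partial_dw|\ls C|d|$ and $|\partial_yw-w_0'|\ls Cd^2$. Hence
\[
w(\bar Y,\Delta Y)-w(\bar B,\Delta B)=\theta\,\Upsilon(\bar B,\bar Q)+O(\theta\eps^{2H}),
\]
where $\Upsilon(y,z)=z\int_0^1w_0'(y+u\theta z)\,du$. Each derivative of $\Upsilon$ is bounded by $C(1+|z|)$. Put $v_t=\Upsilon(B_t,Q_t)$ and $v'_t=\partial_y\Upsilon(B_t,Q_t)$. By \eqref{Q1}, this pair satisfies the assumptions of Lemma \ref{sew} up to a constant factor, and
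\[
\Upsilon(\bar B,\bar Q)=v_{t_k}+\tfrac12v'_{t_k}\Delta B+O(\eps^{2H}).
\]
By Lemma \ref{sew}, the second term contributes at most $C\theta(\eps^{1/2-H}+\eps^H)\ln n$ in $L^1$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{cubic}]
Take $\theta=1$ in Proposition \ref{main}. By \eqref{coef}, $h'(Z)=\sigma'(Z)=(g'+g\varphi''/\varphi')(X)$. Convergence in probability is preserved under the equivalent change of measure that restores the drift.
\end{proof}

\begin{cor}\label{sing}
Let $H<1/2$, and let $\mathcal A$ be the set of paths that visit $\{\varphi''/\varphi'\ne\widetilde\varphi''/\widetilde\varphi'\}$. The measures $\pr^\varphi$ and $\pr^{\widetilde\varphi}$ are singular on $\mathcal A$ and coincide on its complement. In particular, the laws of \eqref{path} and \eqref{volt} are singular on the set of paths along which $g$ is not constant. They are mutually singular if $g'(x_0)\ne0$.
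\end{cor}

\begin{proof}
Choose a subsequence along which the convergence in Theorem \ref{cubic} holds a.s.\ under both measures, for all rational $t$. This gives one set of full measure for each law. For a path in both sets the two limits agree. Since $c_H>0$, such a path is not in $\mathcal A$.

A path outside $\mathcal A$ stays in the largest interval containing $x_0$ on which $\varphi''/\varphi'=\widetilde\varphi''/\widetilde\varphi'$. There $\widetilde\varphi$ is an affine function of $\varphi$, so the two equations are the same. By pathwise uniqueness, if one solution stays in this interval, it equals the other.
\end{proof}

\begin{rem}\rm
By Lemmas \ref{erg} and \ref{expan}, $\eps^{1-2H}\sum_{t_{k+1}\ls t}(\Delta_kX)^2\to\int_0^tg^2(X_s)\,ds$ for every $\varphi$. Thus the quadratic variation determines $H$ and $g$ on the range of the path. The cubic variation then determines $\varphi$ there, up to an affine map.

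The cubic variation changes sign when time is reversed, while $\int(g^3g')(X_s)\,ds$ does not. So the direction of time can be read from an arbitrarily short piece of a solution of \eqref{volt} on which $g'(X)\ne0$.
\end{rem}

\begin{rem}\rm
The integral over $r\ls0$ is often omitted from \eqref{volt}. This adds the term $-\sigma(0)B^-_{s,t}$ to \eqref{Z1}. The term is $O(\delta^H)$ on $[0,T]$ and $O(\delta)$ on $[a,T]$ for each $a>0$. With $\theta=1$, the estimates of Lemma \ref{expan} then hold on $[a,T]$, the second one for $2^J\delta\ls s-a$. So Theorem \ref{cubic} remains true for sums and integrals over $[a,t]$.
\end{rem}

\section{Singularity with respect to arbitrary Volterra processes}

One might hope to write \eqref{path} in Volterra form by allowing other coefficients, possibly irregular or path-dependent. For $H>1/2$ the proof of Theorem \ref{equiv} does this. We now show that it is impossible for $H<1/2$.

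Let $\ell(t)=t^{-H-1/2}{\bf 1}_{\{t>0\}}$ and $\mathcal L_ax(t)=\int_a^t\ell(t-r)x_r\,dr$. A continuous adapted process $\widetilde X$, on any filtered probability space, will be called a \emph{fractional semimartingale} if $\mathcal L_0\widetilde X$ is a semimartingale on $[u,T]$ for every $u>0$. Then $\mathcal L_a\widetilde X$ is a semimartingale on $[u,T]$ for all $u>a$, since the difference of the two is smooth there.

The convolution $\ell*K$ is constant on $(0,\infty)$. By the stochastic Fubini theorem, the class therefore contains every continuous process
\[
\widetilde X_t=\xi_t+\int_0^tK(t-r)\big(\widetilde b_r\,dr+\widetilde\sigma_r\,d\widetilde W_r\big).
\]
Here $\widetilde b$ and $\widetilde\sigma$ are any progressive processes with $\int_0^T(|\widetilde b|+\widetilde\sigma^2)\,dr<\infty$ a.s. The input $\xi$ is known at time $0$, continuous, and continuously differentiable on $(0,T]$.

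\begin{thm}\label{rigid}
Let $0<H<1/2$ and let $I\subset[0,T]$ be a nondegenerate closed interval. There is a Borel set $\mathcal N\subset C(I)$, depending only on $H$, $g$, $T$ and $I$, with the following properties.

\emph{(a)} The restriction to $I$ of any fractional semimartingale lies outside $\mathcal N$ a.s.

\emph{(b)} For every $\varphi$, $\pr^\varphi$-almost every path such that $\varphi''(X)\not\equiv0$ on $I$ has its restriction in $\mathcal N$.

In particular, \emph{(b)} applies to the solution of \eqref{path} whenever $g(X)$ is not constant on $I$.
\end{thm}

\begin{proof}
Put $m_{s,t}(r)=\ell(t-r)-\ell(s-r)$ and
\[
\mathbb A_{s,t}=\int_{-\infty}^tm_{s,t}(r)B_{s,r}^2\,dr .
\]
The integral converges in every $L^p$ because $H<1/2$. It scales as $(t-s)^{1/2+H}$.

We first find a bounded function of the past that is correlated with $\mathbb A_{0,1}$. For an integer $L\gs1$ let $\eta=B_{-L-1,-L}$ and $e(r)=\E\eta B_r$. Then
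\[
\mathrm{Cov}(\eta^2,\mathbb A_{0,1})=2\int m_{0,1}(r)e^2(r)\,dr .
\]
The kernel $m_{0,1}$ is negative on $r<0$, and $m_{0,1}\ls-cL^{-H-3/2}$ on $[-L-1,-L]$. On that interval $e$ equals, up to an additive constant, a translate of a fixed nonconstant function. So the integral of $e^2$ over it is bounded below. On $(0,1)$ we have $|e|\ls CL^{2H-2}$. Hence the covariance is at most $-cL^{-H-3/2}+CL^{4H-4}$, which is negative for large $L$. Fix such an $L$. Then $\E(\mathbb A_{0,1}\mid\eta)$ is not a.s.\ zero, so there is a bounded Lipschitz function $\chi$ with
\[
c_*=\E\,\chi(\eta)\mathbb A_{0,1}\ne0 .
\]

Let $a$ be the left endpoint of $I$. For rational $u<v$ in the interior of $I$ and large $n$, define
\[
S_n^{u,v}(x)=\eps^\beta\sum_{u\ls t_k<t_{k+1}\ls v}\chi\big(\eps^{-H}\Delta_{k-L-1}F(x)\big)\,\Delta_k(\mathcal L_ax).
\]
Let $\mathcal N$ be the set of paths for which some sequence $(S^{u,v}_{2^i}(x))_i$ does not tend to zero.

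For a fractional semimartingale, the sum is the integral of a uniformly bounded predictable process against a continuous semimartingale. After localization it is bounded in $L^2$, uniformly in $n$. The factors $\eps^\beta$ are summable along $n=2^i$, so $S_{2^i}^{u,v}\to0$ a.s. This proves (a).

For (b) we may again assume $f=0$ and $\varphi(x_0)=0$. Put $\psi=\varphi^{-1}$. By \eqref{Z1} and Taylor's formula, for $r,s\in I$ in either order,
\[
X_r=X_s+\psi'(Z_s)Z_{s,r}+\tfrac12(\psi''\sigma^2)(Z_s)B_{s,r}^2+O(|r-s|^{3H}).
\]
Let $s=t_k\gs u$ and $t=t_{k+1}$, and integrate this against $m_{s,t}$ over $[a,t]$. We have
\begin{gather*}
\Big|\int_a^tm_{s,t}\,dr\Big|+\int_{-\infty}^a|m_{s,t}|\,|r-s|^{2H}dr\ls C\eps,\\
\int_a^t|m_{s,t}|\,|r-s|^{3H}dr\ls C\big(\eps^{1/2+2H}+\eps\ln n\big).
\end{gather*}
Both bounds are $o(\eps^{1/2+H})$. Thus, in $L^1$ and uniformly in $k$,
\[
\Delta_k(\mathcal L_aX)=\psi'(Z_{t_k})\Delta_k(\mathcal L_aZ)+\tfrac12(\psi''\sigma^2)(Z_{t_k})\mathbb A_{t_k,t_{k+1}}+o(\eps^{1/2+H}).
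\]
The process $Z$ is a fractional semimartingale and $\psi'$ is bounded. So the contribution of the first term to $S_n^{u,v}$ tends to zero, as in (a). In the second term we may replace $F(X)=Y$ by $B$ inside $\chi$, by \eqref{Q1}. Lemma \ref{erg} then gives
\[
S_n^{u,v}(X)\to\frac{c_*}2\int_u^v(\psi''\sigma^2)(Z_s)\,ds\qquad\text{in probability}.
\]
The convergence holds a.s.\ along a subsequence of $n=2^i$, for all rational $u,v$ at once. If $\varphi''(X)\not\equiv0$ on $I$, one of these limits is nonzero, and the path belongs to $\mathcal N$.
\end{proof}

\section{The optimal rate of distinguishing the equations}

Write $X^\theta$ for the process \eqref{model}, and $\pr_{n,\theta}$ for the law of $(X^\theta_{t_1},\dots,X^\theta_{t_n})$. The quadratic variation recovers the same $H$ and $g$ for every $\theta$. The value $\theta=0$ is the pathwise equation \eqref{path} with $f=0$. Consider the statistic
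\[
R_n(x)=\frac{n\sum_{j=1}^n\big(\sum_{k<j}(\Delta_kx)^3\big)^2}{\big(\sum_{k<n}(\Delta_kx)^2\big)^3},
\]
which involves none of $H$, $g$ and $h$.

\begin{thm}\label{rate}
Let $0<H<1/2$ and $h'(0)\ne0$.

\emph{(a)} The sequence $R_n(X^0)$ is bounded in probability.

\emph{(b)} If $\theta_nn^{1/2-H}\to\infty$, then $R_n(X^{\theta_n})\to\infty$ in probability.

\emph{(c)} For all $n$ and $\theta\in[0,1]$,
\[
\|\pr_{n,\theta}-\pr_{n,0}\|_{TV}\ls C\theta n^{1/2-H}.
\]
So if $\theta_nn^{1/2-H}\to0$, the sum of the two error probabilities of any test has lower limit at least $1$, even when $H$, $g$ and $h$ are known.
\end{thm}

The constants in the proof depend on $g$ only through $\inf g$ and bounds on finitely many derivatives. One may therefore take $x_0=0$ and $g=1+\theta_nh$. The theorem then compares \eqref{path} and \eqref{volt} with this same coefficient.

For part (c) we need a bound that does not depend on the dimension.

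\begin{lem}\label{tv}
Let $E$ be a finite-dimensional subspace of $L^2(\R)$. Let $\xi$ be the standard Gaussian vector in $E$ defined by $\langle\xi,e\rangle=\int e\,dW$. For $v\in\mathbb D^{2,4}(E)$, the total variation distance between the laws of $\xi+v$ and $\xi$ is at most $C\|v\|_{2,4}$, with an absolute constant $C$.
\end{lem}

\begin{proof}
We may assume $\|v\|_{2,4}\ls1$. Let $A:E\to E$ be the derivative of $v$ in the directions of $E$, and let $|\cdot|$ denote Hilbert--Schmidt norms. Put $\chi=\chi_0(|A|^2)$, where $\chi_0$ is smooth with values in $[0,1]$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. For $s\in[0,1]$ let
\[
y_s=\chi\,(I+sA)^{-1}v .
\]
Where $\chi\ne0$, the inverse has operator norm at most $2$. So $|y_s|\ls2|v|$ and $|\nabla y_s|\ls C(|\nabla v|+|v||\nabla^2v|)$. By \cite[Proposition 1.3.1]{nualart}, the divergence of $y_s$ satisfies
\[
\E(\mathrm{div}\,y_s)^2\ls\E|y_s|^2+\E|\nabla y_s|^2\ls C\|v\|_{2,4}^2 .
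\]
Let $\phi\in C_b^1(E)$ with $|\phi|\ls1$. The derivative of $\phi(\xi+sv)$ in the direction $y_s$ is $\chi\,\phi'(\xi+sv)v$. Therefore
\[
\Big|\frac d{ds}\E\,\chi\phi(\xi+sv)\Big|=\big|\E\,\phi(\xi+sv)\,\mathrm{div}\,y_s\big|\ls C\|v\|_{2,4}.
\]
Integrate over $s$ and use $\E(1-\chi)\ls8\E|A|^2$.
\end{proof}

\medskip
\begin{proof}[Proof of Theorem \ref{rate}]
By \eqref{Q1}, $\eps^{1-2H}\sum_k(\Delta_kY)^2\to T$ in $L^1$, uniformly in $\theta$. Also $G'$ is bounded and separated from zero. So, with probability tending to one, $R_n(X^\theta)$ lies between two positive constant multiples of
\[
n^{1-2H}\cdot\frac1n\sum_{j=1}^nV_n(X^\theta)_{t_j}^2 .
\]
Part (a) follows from \eqref{null}.

Under the assumption of (b), Proposition \ref{main} gives
\[
\E\,\frac1n\sum_{j=1}^n\Big|\theta_n^{-1}V_n(X^{\theta_n})_{t_j}-c_H\int_0^{t_j}g^3(X_s)h'(Z_s)\,ds\Big|\ls\frac{Cn^{H-1/2}}{\theta_n}+\nu_n\to0 .
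\]
By Kolmogorov's criterion, $\sup_{s\ls a}|Z_s|\to0$ in probability as $a\to0$, uniformly in $\theta$. Hence, for small fixed $a$ and with probability close to one, $h'(Z_s)/h'(0)\gs1/2$ on $[0,a]$. On this event the average over $j$ of the absolute values of the integrals is at least $ca^2$, for large $n$. Since $c_H>0$, the Cauchy--Schwarz inequality shows that $\theta_n^{-2}n^{-1}\sum_jV_n(X^{\theta_n})^2_{t_j}$ is bounded away from zero in probability. This proves (b).

For (c) it suffices to compare $(Y_{t_k})$ with $(B_{t_k})$, since $G$ is one-to-one. Let $\widetilde Q$ be the piecewise linear interpolation of $Q$ on the grid, extended by constants outside $[0,T]$. Put $u=\lambda^{-1}I^\beta\widetilde Q'$ on $[0,\infty)$ and $u=0$ on $(-\infty,0)$. Then
\[
\int k_{0,t}(r)u_r\,dr=\lambda I^{H+1/2}u(t)=\widetilde Q_t,\qquad t\gs0 .
\]
By Plancherel's theorem,
\[
\|u\|^2_{L^2(\R)}=c\iint_{\R^2}\frac{|\widetilde Q_{s,t}|^2}{|t-s|^{2+2H}}\,ds\,dt .
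\]
The map $\widetilde Q\mapsto u$ is linear and deterministic, so the same identity holds for the Malliavin derivatives. From \eqref{Q1},
\[
\|\widetilde Q_{s,t}\|_{2,4}\ls C\min\big(\eps^{2H-1}|t-s|,\ |t-s|^{2H},\ 1\big),
\]
and $\widetilde Q_{s,t}=0$ unless $[s,t]$ meets $[0,T]$. Minkowski's inequality gives
\begin{align*}
\|u\|_{2,4}^2&\ls C\Big(\eps^{4H-2}\int_0^\eps x^{-2H}dx+\int_\eps^Tx^{2H-2}dx+\int_T^\infty x^{-1-2H}dx\Big)\\
&\ls Cn^{1-2H}.
\end{align*}
Let $E$ be the span of $k_{0,t_1},\dots,k_{0,t_n}$, and let $v$ be the orthogonal projection of $\theta u$ onto $E$. In the notation of Lemma \ref{tv},
\[
B_{t_j}=\langle\xi,k_{0,t_j}\rangle,\qquad Y_{t_j}=B_{t_j}+\theta Q_{t_j}=\langle\xi+v,k_{0,t_j}\rangle .
\]
Since $\|v\|_{2,4}\ls C\theta n^{1/2-H}$, the lemma gives (c).
\end{proof}

\begin{rem}\rm
Theorem \ref{rate} concerns testing. Theorem \ref{cubic} shows that $\varphi$ is identifiable, but we do not determine the optimal rate for estimating it.
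\end{rem}

\end{document}
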